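# Bounding the Savings from Participation Control in Federated ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedBack replaces random client sampling in federated ADMM by a feedback controller and reports savings of about 50% in participation events. We ask how much any selection rule can save. For smooth convex losses, we prove that the server model stays uniformly close to one gradient-flow trajectory under every participation sequence. Selection only sets the speed, through an explicit scalar recursion. With a larger penalty, the same holds for nonconvex losses on bounded time intervals. We maximize this speed exactly. At participation rate $1/n$, the largest saving is $(1-1/n)/2$, and a fixed rotation attains it. FedBack saves at most $3-2\sqrt2\approx17.2\%$. These limits hold on each problem as the penalty grows, and in the worst case at a fixed penalty as the condition number grows. If the penalty is also tuned, the worst-case ceiling falls to about 29% for many clients.

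**Keywords:** Federated Learning, Client Participation Control, ADMM, Gradient Flow, Performance Limits

## 1. Introduction

Each participation in federated learning costs a download, a local solve and an upload. Most algorithms choose the participants at random. Cummins, Er and Muehlebach (2024) instead propose *FedBack*, which calls a client when its last upload is far from the server model and adjusts the threshold with an integral controller. Their experiments show large savings, while their theory concerns rate tracking and convergence. This leaves a natural question: how much can the choice of participants save, and how much of that does FedBack obtain?

Existing analyses of federated ADMM give upper bounds under random sampling (Wang et al., 2022; Gong et al., 2022) or bounded absences (Zhou and Li, 2023). Er et al. (2025) analyze client-side triggers when all clients compute in every round. Upper bounds of this kind cannot show that one selection rule is better than another.

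The closest results concern incremental methods. Mokhtari et al. (2018) show that a cyclic version of Finito/MISO beats gradient descent, by bounding each error with an average of earlier errors. Gürbüzbalaban et al. (2017) find quadratics on which cyclic coordinate descent is more than twice as fast as randomized coordinate descent. Javani and Wang (2024) minimize the variance of the gaps between participations and observe faster training. The benefit of regular participation is therefore known. These works do not bound what an adaptive rule can achieve, and we know of no earlier such bound for federated ADMM.

We view the algorithm as a dynamical system. Its gradient-flow limit under full participation is known (França et al., 2018). Our proof combines surrogate functions (Mairal, 2015), whose descent does not depend on the selection (Latafat et al., 2022), with the variational error estimates of Nochetto et al. (2000). We contribute the following:

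i) A bound on the distance from ADMM to a time-changed gradient flow, valid for every schedule, together with the exact leading term of the linear rate.

ii) The optimal speed at every participation rate, over all selection rules.

iii) A bound of $(1+\sqrt2)/2\approx1.207$ on the speedup of FedBack, and a configuration that attains $6/5$.

iv) A bound covering all penalties and all selection rules simultaneously.

Sec. 2 states the problem and Sec. 3 defines the time change. Sec. 4 contains the analysis, Sec. 5 compares the bounds with the reported experiments, and Sec. 6 concludes.

## 2. Problem Statement

There are $N\ge2$ clients, and $\operatorname{av}$ denotes the average over $i=1,\dots,N$. The goal is to minimize $f=\operatorname{av}f_i$ on $\mathbb R^d$. Initially $\theta_i^0=\omega^0$ and $\lambda_i^0=0$. Let $S_i^k\in\{0,1\}$ indicate participation in round $k$. A participant computes

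$$\lambda_i^{k+1}=\lambda_i^k+\theta_i^k-\omega^k,\qquad \theta_i^{k+1}=\operatorname*{argmin}_\theta f_i(\theta)+\tfrac\rho2|\theta-\omega^k+\lambda_i^{k+1}|^2 .$$

The other clients keep their variables, and the server sets $\omega^k=\operatorname{av}z_i^k$, where $z_i=\theta_i+\lambda_i$. With $h=1/\rho$, a participant's update satisfies

$$z_i^{k+1}=\omega^k-h\nabla f_i(\theta_i^{k+1}),\qquad z_i^{k+1}-z_i^k=\theta_i^{k+1}-\omega^k. \tag{2.1}$$

We call $(S_i^k)$ a *schedule*. Its cost is $M^T=\sum_{k<T}\sum_iS_i^k$. A statement about all schedules covers all controllers, including those that know the losses.

Under *uniform sampling*, each client participates with conditional probability $\bar L>0$ given the past. Under FedBack, $S_i^k=1$ exactly when $|\omega^k-z_i^k|\ge\delta_i^k$, and

$$\delta_i^{k+1}=\delta_i^k+K(L_i^k-\bar L_i),\qquad L_i^{k+1}=(1-\alpha)L_i^k+\alpha S_i^k, \tag{2.2}$$

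where $K>0$, $\alpha\in(0,1)$ and $\bar L_i\in(0,1]$.

## 3. Federated Optimization in Effective Time

Given $k\ge0$, let $k_i$ be the last round before $k$ in which client $i$ participated, with $k_i=-1$ if there is none. By (2.1), $z_i^k$ is roughly one gradient step ahead of $\omega^{k_i}$. This suggests the *effective time*

$$\tau^{-1}=0,\qquad \tau^k=1+\operatorname{av}\tau^{k_i},$$

and the *efficiency* $\eta=\limsup_T N\tau^T/M^T$, defined when $M^T\to\infty$.

The ages $a_i^k=\tau^k-\tau^{k_i}$ and increments $\sigma_k=\tau^{k+1}-\tau^k$ satisfy

$$\operatorname{av}a_i^k=1,\qquad \sigma_k=\operatorname{av}(S_i^ka_i^k),\qquad a_i^{k+1}=(1-S_i^k)a_i^k+\sigma_k. \tag{3.1}$$

Hence $0\le a_i^k\le N$ and $0\le\sigma_k\le1$. Squaring the last equation, averaging over clients and summing over rounds gives

$$\operatorname{av}(a_i^T)^2+\sum_{k=0}^{T-1}\Big[\operatorname{av}\big(S_i^k(a_i^k)^2\big)+\sigma_k^2\Big]=2\tau^T-1. \tag{3.2}$$

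## 4. Theoretical Analysis

**Assumption 1.** Each $f_i$ is nonnegative and has an $r$-Lipschitz gradient. Local problems are solved exactly.

**Assumption 2.** Either (a) every $f_i$ is convex and $\rho\ge3r$, or (b) $\rho\ge8Nr$.

The penalty in case (a) is that of Zhou and Li (2023). Both assumptions stand until Sec. 4.5. We write $F_0=\sum_if_i(\omega^0)$.

### 4.1 Path of the Server Model

In round $k$, set $v_i=\omega^{k_i}$, or $v_i=\omega^0+h\nabla f_i(\omega^0)$ if $k_i=-1$. Put $g_i=\nabla f_i(\theta_i^k)$ and $\Delta_i=\theta_i^k-v_i$. Then $z_i^k=v_i-hg_i$. Define

$$m_i^k(y)=f_i(\theta_i^k)+\langle g_i,y-\theta_i^k\rangle+\tfrac\rho2|y-v_i|^2+\tfrac\rho4|\Delta_i|^2,\qquad \mathcal E^k=\sum_im_i^k(\omega^k).$$

Let $D^k=\sum_i|z_i^{k+1}-z_i^k|^2$ for $k\ge0$, let $D^{-1}=h^2\sum_i|\nabla f_i(\omega^0)|^2$, and let $R^k=\sum_{j\ge k}D^j$. By (2.1),

$$|\Delta_i|^2\le R^{k_i}-R^k. \tag{4.1}$$

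**Lemma 1 (Dissipation).** Every schedule satisfies $D^{-1}\le\frac23hF_0$, $R^0\le12hF_0$ and $|\omega^k-z_i^k|^2\le3hF_0$. In case (a), for $k\ge0$,
$$R^k\le4h(\mathcal E^k-N\inf f)\le6hF_0.$$

*Proof.* See Appendix A.1. ∎

Let $x(t)$ solve $\dot x=-\nabla f(x)$ with $x(0)=\omega^0$.

**Theorem 2 (Common Path).** For every schedule and every $k\ge0$,

$$|\omega^k-x(\tau^k/\rho)|^2\le\begin{cases}10F_0/\rho&\text{in case (a)},\\ 16\,e^{8r\tau^k/\rho}F_0/\rho&\text{in case (b)}.\end{cases}$$

*Proof.* Write $x^k=x(h\tau^k)$, $w=\omega^k-x^k$ and $w_i=v_i-x^{k_i}$. The intervals $J_i=[h\tau^{k_i},h\tau^k]$ have average length $h$ and maximal length at most $hN$. For $\ell_i=\int_{J_i}|\dot x|\,dt$, Cauchy–Schwarz gives

$$|x^k-x^{k_i}|^2\le\ell_i^2\le hN\big(f(x^{k_i})-f(x^k)\big). \tag{4.2}$$

Since $\omega^k=\operatorname{av}(v_i-hg_i)$,

$$\operatorname{av}w_i-w=h\operatorname{av}g_i-\operatorname{av}\int_{J_i}\nabla f(x(t))\,dt. \tag{4.3}$$

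Set $\nu=0$ in case (a) and $\nu=4hr$ in case (b). We claim that

$$2\langle\operatorname{av}w_i-w,w\rangle\ge-\nu|w|^2-hr\operatorname{av}|\omega^k-\theta_i^k|^2-\operatorname{av}\ell_i^2. \tag{4.4}$$

In case (a), convexity and smoothness give
$$\langle g_i,w\rangle\ge f_i(\omega^k)-f_i(x^k)-\tfrac r2|\omega^k-\theta_i^k|^2 .$$
For $t\in J_i$, convexity and $f(x(t))\ge f(x^k)$ give
$$\langle\nabla f(x(t)),w\rangle\le f(\omega^k)-f(x^k)-\tfrac12\tfrac{d}{dt}|x(t)-x^k|^2 .$$
When both are inserted into (4.3), the function values cancel and (4.4) follows.

In case (b), the Lipschitz property bounds the norm of (4.3) by
$$hr\big(|w|+\operatorname{av}|\omega^k-\theta_i^k|+\operatorname{av}(a_i^k\ell_i)\big).$$
Young's inequality now gives (4.4), because $(\operatorname{av}a_i^k\ell_i)^2\le N\operatorname{av}\ell_i^2$ and $hrN\le1$.

Next, $\omega^k-\theta_i^k=(w-w_i)+(x^k-x^{k_i})-\Delta_i$ and $hr\le1/3$, so
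$$hr|\omega^k-\theta_i^k|^2\le|w-w_i|^2+\ell_i^2+|\Delta_i|^2 .$$
Expanding $|w_i|^2$ around $w$ and using (4.4) yields
$$(1-\nu)|w|^2\le\operatorname{av}\big(|w_i|^2+2\ell_i^2+|\Delta_i|^2\big).$$

Define
$$U^k=|\omega^k-x^k|^2+2hNf(x^k)+R^k,\qquad U^{-1}=D^{-1}+2hF_0+R^{-1}.$$
If $k_i=-1$, then $|w_i|^2\le D^{-1}$. Thus (4.1) and (4.2) give $(1-\nu)U^k\le\operatorname{av}U^{k_i}$. Since $2\nu a_i^k\le1$, we have $\operatorname{av}e^{-2\nu a_i^k}\le1-\nu$, and induction gives $U^k\le U^{-1}e^{2\nu\tau^k}$. By Lemma 1, $U^{-1}$ is at most $10hF_0$ in case (a) and $16hF_0$ in case (b). ∎

The theorem requires neither bounded gradients nor bounded absences. In case (a), its error does not grow with time.

### 4.2 Optimal Participation

Let $\psi$ be the piecewise linear function on $[0,1]$ with $\psi(0)=0$ and nodes $\psi(1/n)=2/(n+1)$, $n\ge1$. By concavity, $\psi(L)\le2L/(1+L)$.

**Theorem 3 (Optimal Speed).**

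1. Uniform sampling satisfies $N\tau^T/M^T\to1$ almost surely.
2. Every schedule satisfies
$$\tau^T\le1+\frac{2M^T}{N+1}\qquad\text{and}\qquad\tau^T\le2+T\,\psi\Big(\frac{M^T}{NT}\Big).$$
3. Rotating through $n$ equal groups gives $\tau^T=2T/(n+1)+O(1)$. If $n(n+1)$ divides $N$, every common rate $\bar L\in[\frac1{n+1},\frac1n]$ admits a schedule with $\tau^T/T\to\psi(\bar L)$.

*Proof.* 1. By (3.1), $\sigma_k$ has conditional mean $\bar L$, as does $\operatorname{av}S_i^k$. Apply the strong law for bounded martingale differences.

2. We have $\operatorname{av}(a_i^T)^2\ge1$ and $\sigma_k^2\ge\frac1N\operatorname{av}(S_i^k(a_i^k)^2)$. Applying Cauchy–Schwarz over the $M^T$ events in (3.2) gives
$$2(\tau^T-1)\ge(N+1)(\tau^T-1)^2/M^T,$$
which is the first bound.

For each client, cut $\{-1,\dots,T-1\}$ just before each of its participation rounds. This produces $M^T+N$ blocks in total. For a block $B$, let $\sigma(B)=\sum_{k\in B}\sigma_k$. This is the client's age at its next participation, or at time $T$ for its last block. Since $\sigma_{-1}=1$, identity (3.2) becomes

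$$2N\tau^T=\sum_B\Big[\sigma(B)^2+\sum_{k\in B}\sigma_k^2\Big]\ge\sum_B\frac{|B|+1}{|B|}\sigma(B)^2\ge\sum_B\Big[4\sigma(B)-\frac{4|B|}{|B|+1}\Big].$$

As $\sum_B\sigma(B)=N\tau^T$, we obtain $N\tau^T\le\sum_B2|B|/(|B|+1)$. For positive integers $j$ and $n$, concavity gives
$$\frac{2j}{j+1}\le\frac{2n}{n+2}+\frac{2j}{(n+1)(n+2)},$$
with equality at $j=n$ and $j=n+1$. Sum this over the blocks, whose total length is $N(T+1)$. Choosing $n$ with $M^T/(NT)\in[\frac1{n+1},\frac1n]$ gives the second bound. Both bounds are trivial if $M^T=0$.

3. After one rotation, $\sigma_k$ is the average of the previous $n$ increments. It therefore converges geometrically, uniformly in the initial ages. The constraint $\operatorname{av}a_i^k=1$ forces the limit $2/(n+1)$. For intermediate rates, alternate between $n$ and $n+1$ groups in the appropriate proportion, using stretches of linearly growing length. ∎

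### 4.3 Efficiency of FedBack

In (2.2), a participation affects the threshold only two rounds later. We show that this makes clients participate at least twice in a row, and that the repetition is costly. Let
$$\gamma=\tfrac{1+\sqrt2}2,\qquad P(w)=\max\{w-\tfrac23,0\}^2,\qquad V(w)=4w-w^2+P(w).$$

**Lemma 4 (Storage Inequality).** Let $0\le b\le c\le1$ and $0\le u\le\sigma\le1$. If $b=0$, require $u=0$ and set $u^2/b=0$. Then
$$\frac{u^2}b+(1+c)\sigma^2+2\gamma(b+c)\ge4\sigma+V(c\sigma)-V(\sigma-u).$$

*Proof.* See Appendix A.2. ∎

**Theorem 5 (FedBack).** There is an absolute constant $C$ such that, for all controller parameters and initial controller states,
$$\tau^T\le\gamma\,\frac{M^T}N+C\Big(1+\frac{F_0}{\rho K^2\alpha^2\min_i\bar L_i^2}\Big).$$
In particular, $\eta\le\gamma$.

*Proof.* Put $\epsilon=\frac\alpha2\min_i\bar L_i$ and $\xi_i^k=|\omega^k-z_i^k|$, so that $|\xi_i^{k+1}-\xi_i^k|\le2\sqrt{D^k}$. Call round $k\ge1$ *regular* if $D^{k-1},D^k\le(K\epsilon/2)^2$. At most $8R^0/(K\epsilon)^2$ rounds are irregular.

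Suppose that $k$ is regular, $S_i^{k-1}=0$ and $S_i^k=1$. Then
$$K(L_i^{k-1}-\bar L_i)=\delta_i^k-\delta_i^{k-1}<\xi_i^k-\xi_i^{k-1}\le K\epsilon .$$
Hence $L_i^k=(1-\alpha)L_i^{k-1}\le\bar L_i-\epsilon$, and $\delta_i^{k+1}\le\xi_i^k-K\epsilon\le\xi_i^{k+1}$. Thus $S_i^{k+1}=1$.

Define
$$b_k=\operatorname{av}\big((1-S_i^{k-1})S_i^k\big),\qquad c_k=\operatorname{av}(S_i^kS_i^{k+1}),\qquad u_k=\operatorname{av}\big((1-S_i^{k-1})S_i^ka_i^k\big).$$
We have shown that $b_k\le c_k$ in regular rounds. A participant of round $k-1$ has age $\sigma_{k-1}$ in round $k$. With Cauchy–Schwarz, this gives
$$\operatorname{av}S_i^k=b_k+c_{k-1},\qquad\sigma_k-u_k=c_{k-1}\sigma_{k-1},\qquad\operatorname{av}\big(S_i^k(a_i^k)^2\big)\ge\frac{u_k^2}{b_k}+c_{k-1}\sigma_{k-1}^2 .$$

Now sum Lemma 4 over $1\le k<T$. In an irregular round its inequality fails by at most $8$, since the left side is nonnegative. The terms in $V$ telescope, and (3.2) gives
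$$2\tau^T+2\gamma M^T/N\ge4\tau^T-O\big(1+R^0/(K\epsilon)^2\big).$$
Lemma 1 yields the stated bound. Finally, $M^T\to\infty$, because the threshold of a permanently silent client would become negative. ∎

**Remark.** The constant cannot be lowered below $6/5$. Take $\alpha=0.9$, $\bar L_i=1/3$ and $K>10\sqrt{3F_0/\rho}$. Start the filter on its periodic response to the pattern $110000$, with $\delta^0=-K/10$. To two decimals, $\delta^k/K$ then cycles through
$$-0.10,\ -0.43,\ 0.13,\ 0.79,\ 0.56,\ 0.23 .$$
Lemma 1 gives $\xi_i^k<K/10$, so FedBack produces this pattern. Stagger three equal groups by two rounds. A group entering with age $A$ produces increments $A/3$ and $A/9$. Successive entry ages obey $A_j=\frac49(A_{j-1}+A_{j-2})+\frac19A_{j-3}$ and converge. The mean-age constraint fixes the limit at $9/5$, which gives $\eta=6/5$.

### 4.4 Participation Cost

Suppose the flow reaches a target value $\bar f<f(\omega^0)$ at time $t_*$. Let $T_*$ be the first round with $f(\omega^k)\le\bar f$, and let $M_*=M^{T_*}$, with $M_*=\infty$ if there is no such round.

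**Corollary 6 (Savings on Each Problem).** Fix the losses and let $\rho\to\infty$. The normalized cost $M_*/(N\rho t_*)$

1. tends to $1$ almost surely under uniform sampling;
2. is at least $\frac{N+1}{2N}-o(1)$ under every controller, and at least $\bar L/\psi(\bar L)-o(1)$, where $\bar L=M_*/(NT_*)$ is the realized rate;
3. tends to $\frac{n+1}{2n}$ under rotation through $n$ equal groups;
4. is at least $2\sqrt2-2-o(1)$ under FedBack with fixed controller parameters.

*Proof.* By uniqueness, a nonconstant flow never meets a critical point, so $f(x(t))$ decreases strictly. The times $h\tau^k$ advance by at most $h$ per round. Theorem 2 therefore shows, uniformly over schedules, that the target is first met at effective time $(1+o(1))\rho t_*$. Apply Theorems 3 and 5. ∎

The same constants govern the worst case when the penalty is fixed, for example at $\rho=3r$.

**Theorem 7 (Linear Rate).** In case (a), let every $f_i$ be $\mu$-strongly convex, with $q=\mu/\rho\le1/(20N)$, and let $\omega^*$ minimize $f$. There is a constant $C_0$, independent of the schedule, such that
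$$|\omega^k-\omega^*|\le C_0\,e^{-q(1-8Nq)\tau^k}.$$
For $f_i(x)=\frac\mu2x^2$ and $\omega^0=1$, every schedule satisfies $\omega^k\ge(1-q)^{\tau^k}$.

*Proof.* Write $e=\omega^k-\omega^*$, $\phi=f(\omega^k)-f(\omega^*)$ and $Y=\operatorname{av}(|\omega^k-v_i|^2+|\Delta_i|^2)$. We have
$$\operatorname{av}|v_i-\omega^*|^2=|e|^2+2h\langle\operatorname{av}g_i,e\rangle+\operatorname{av}|\omega^k-v_i|^2 .$$
Strong convexity, smoothness and Young's inequality give
$$\begin{aligned}2h\langle\operatorname{av}g_i,e\rangle&\ge2h\phi+q\operatorname{av}|\theta_i^k-\omega^*|^2-\tfrac13\operatorname{av}|\omega^k-\theta_i^k|^2\\&\ge2h\phi+(q-15q^2)|e|^2-\tfrac25\operatorname{av}|\omega^k-\theta_i^k|^2 .\end{aligned}$$
The last average is at most $2Y$. Set $W^k=|\omega^k-\omega^*|^2+R^k$ and
$$W^{-1}=\max_i|\omega^0+h\nabla f_i(\omega^0)-\omega^*|^2+R^{-1}.$$
By (4.1),
$$\operatorname{av}W^{k_i}-W^k\ge2h\phi+(q-15q^2)|e|^2+Y/5 .$$

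Lemma 1 and convexity give $R^k\le4hN\phi+2NY$. Also $2h\phi\ge q|e|^2$. The right side is therefore at least
$$2qR^k+(2q-15q^2-4Nq^2)|e|^2\ge\beta W^k,\qquad\beta=2q(1-6Nq).$$
For $c=q(1-8Nq)$, we have $\operatorname{av}e^{2ca_i^k}\le1+2c+4Nc^2\le1+\beta$. Induction yields $W^k\le W^{-1}e^{-2c\tau^k}$, and Lemma 1 bounds $W^{-1}$.

In the example, a participant moves $z_i$ a fraction $1/(1+q)$ of the way to $(1-q)\omega^k$. By induction, $z_i^k\ge(1-q)\omega^k$ and all variables are nonincreasing. Consequently $\omega^k\ge(1-q)\operatorname{av}\omega^{k_i}$, with $\omega^{-1}=1$. Jensen's inequality and induction finish the proof. ∎

### 4.5 Retuning the Penalty

We now allow every $\rho>0$, with $\mu$-strongly convex losses and $\kappa=r/\mu\ge4$. Let $z_i^*=\omega^*-h\nabla f_i(\omega^*)$. We measure the decay of the primal-dual error per $N$ events by
$$\chi=\liminf_{k\to\infty}\Big(-\frac N{M^k}\log|z^k-z^*|\Big).$$

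The baseline is known. At $\rho=\sqrt{\mu r}$, a full round contracts $|z-z^*|$ by the factor $c=\sqrt\kappa/(1+\sqrt\kappa)$ (Giselsson and Boyd, 2017). As in Iutzeler et al. (2013), uniform sampling then contracts its conditional mean square by $1-\bar L(1-c^2)$. Thus $\chi\ge1/(2+\sqrt\kappa)$ almost surely on every such problem.

For quadratics with a shared Hessian, consider an eigendirection of curvature $\zeta$, and put $p=\rho/(\rho+\zeta)$. By (2.1), the vector of client errors in that direction is multiplied in round $k$ by

$$A_k=I-\operatorname{diag}(S^k)B,\qquad B=p(I-\Pi)+(1-p)\Pi,\qquad\Pi=\mathbf 1\mathbf 1^{\!\top}/N. \tag{4.5}$$

**Lemma 8 (Regrouped Rotation).** Let $n\ge2$ divide $N$, and let $\epsilon>0$. There is a periodic schedule with all rates $1/n$ whose period matrix has spectral radius $\varrho(p)<1$ for $0<p<1$. If each client participates $m$ times per period, then
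$$\varrho(p)\le1-mp+o(p)\quad(p\to0),\qquad\varrho(p)\le1-m\big(\tfrac{2n}{n+1}-\epsilon\big)(1-p)\quad(p\text{ near }1).$$

*Proof.* See Appendix A.3. ∎

**Theorem 9 (All Penalties).** There is a quadratic problem with a shared Hessian on which every penalty and every schedule with $M^k\to\infty$ satisfy
$$\chi\le\sqrt{\frac{\eta N}{(N-1)\kappa}}+\frac2\kappa .$$
Conversely, let $n\ge2$ divide $N$, let $\eta_n=2n/(n+1)$, and let $\epsilon>0$. Some periodic schedule with rates $1/n$ attains $\chi\ge(1-\epsilon)\sqrt{\eta_n/\kappa}$ on all quadratics with a shared Hessian, for $\rho=\sqrt{\eta_n\mu r}$ and all sufficiently large $\kappa$.

*Proof.* On $\mathbb R\times\mathbb R^N$, take $f_i(x,y)=\frac\mu2x^2+\frac r2|y+\mathbf e_i|^2$ and $\omega^0=(1,0)$. The argument for the example in Theorem 7 needs only $q<1$. For $\rho>\mu$, it gives
$$\chi\le\eta\log\frac{\rho}{\rho-\mu}\le\frac{\eta\mu}{\rho-\mu}. \tag{4.6}$$

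Suppose $\rho\le r$, so that $p\le1/2$ in the $y$ directions. In a round with $s\ge1$ participants, put $b=1-p-(1-2p)s/N>0$. Then $\det A_k=(1-p)^{s-1}b$. Direct inversion shows that $A_k^{-1}$ is entrywise nonnegative, with column sums $1/b$ for participants and $(1-p)/b$ for the others.

The adjugate of $A_k$ is therefore nonnegative, with column sums at least $(1-p)^s$. For $X=A_{k-1}\cdots A_0$, this implies
$$\|X\|^{N-1}\ge\|\operatorname{adj}X\|\ge(1-p)^{M^k}.$$
The initial errors in the $y$ directions form the invertible matrix $\Pi+hr(I-\Pi)$. Hence
$$\chi\le\frac N{N-1}\log\Big(1+\frac\rho r\Big)\le\frac N{N-1}\cdot\frac{\rho-\mu}r+\frac2\kappa. \tag{4.7}$$

For $\mu<\rho\le r$, combine (4.6) and (4.7) using $\min\{a,b\}\le\sqrt{ab}$. For $\rho\le\mu$, use (4.7) alone. For $\rho>r$, use (4.6) with $\eta\le2$ and $\kappa\ge4$.

For the converse, the stated penalty gives $p\ge(1-o(1))\sqrt{\eta_n/\kappa}$ and $1-p\ge(1-o(1))/\sqrt{\eta_n\kappa}$ in every eigendirection. Apply Lemma 8 and continuity of $\varrho$. ∎

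Since $\eta\le2N/(N+1)$, no controller improves the leading worst-case exponent of tuned sampling by more than a factor $\sqrt{2N^2/(N^2-1)}$. Whenever FedBack has $\chi>0$, only finitely many rounds are irregular. The proof of Theorem 5 then gives $\eta\le\gamma$, so its factor is at most $\sqrt{\gamma N/(N-1)}$.

## 5. Numerical Comparison

Tab. 1 evaluates the bounds at rates used by Cummins et al. (2024). Its last row is computed from their published event counts. We ran no new experiments.

| Saving over uniform sampling | $\bar L=10\%$ | $15\%$ | $20\%$ | $40\%$ | $60\%$ |
|---|---|---|---|---|---|
| Bound for any controller | 45.0% | 42.5% | 40.0% | 29.4% | 18.2% |
| Bound for FedBack | 17.2% | 17.2% | 17.2% | 17.2% | 17.2% |
| Reported on CIFAR-10 | 53.5% | 55.5% | 52.5% | 48.2% | 48.5% |

*Table 1: Limits from Corollary 6 and reported savings.*

The reported savings exceed both bounds. This is no contradiction, because those experiments train ReLU networks with a few epochs of local SGD and so lie outside our assumptions. It does show that an analysis of exact ADMM with a large penalty cannot account for them.

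## 6. Conclusion

In the regimes studied here, client selection sets the speed of federated ADMM along an essentially fixed path. No rule saves more than half of the events, a fixed rotation is optimal, and the delay in FedBack's controller limits its saving to about one sixth.

The best constant for FedBack remains undetermined between $6/5$ and $(1+\sqrt2)/2$. After retuning, we have shown attainability only for shared Hessians and up to the factor $\sqrt{N/(N-1)}$. The main open question is whether inexact local training or small penalties on nonconvex losses explain the larger gains seen in practice.

## Appendix A. Supporting Lemmas

### A.1 Proof of Lemma 1

Smoothness, $\rho\ge3r$ and $|y-\theta_i^k|^2\le3|y-v_i|^2+\frac32|\Delta_i|^2$ imply $m_i^k\ge f_i\ge0$. Also $\nabla m_i^k(y)=\rho(y-z_i^k)$, so $\omega^k$ minimizes $\sum_im_i^k$.

For a participant, write $\theta=\theta_i^{k+1}$, $g=\nabla f_i(\theta)$ and $\Delta=\theta-\omega^k$. By (2.1), $\nabla m_i^k(\omega^k)=g+\rho\Delta$. Therefore
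$$\begin{aligned}m_i^k(\omega^k)&=m_i^k(\theta-2\Delta)+\langle g,\Delta\rangle+\tfrac\rho2|\Delta|^2,\\ m_i^{k+1}(\omega^k)&=f_i(\theta)-\langle g,\Delta\rangle+\tfrac\rho4|\Delta|^2 .\end{aligned}$$
The difference is at least
$$f_i(\theta-2\Delta)-f_i(\theta)+2\langle g,\Delta\rangle+\tfrac\rho4|\Delta|^2 .$$
This is at least $\frac\rho4|\Delta|^2$ in case (a), and at least $(\frac\rho4-2r)|\Delta|^2\ge\frac\rho8|\Delta|^2$ in case (b). Thus $\mathcal E^k-\mathcal E^{k+1}$ is at least $\rho D^k/4$ or $\rho D^k/8$, respectively, while $\mathcal E^k\ge N\inf f$.

Nonnegativity gives $|\nabla f_i|^2\le2rf_i$. Hence $D^{-1}\le\frac23hF_0$ and $\mathcal E^0=F_0+\frac34\rho D^{-1}\le\frac32F_0$. Summation gives the bounds on $R^k$. Finally, $\frac\rho2|\omega^k-z_i^k|^2\le m_i^k(\omega^k)\le\mathcal E^0$. ∎

### A.2 Proof of Lemma 4

Let $G$ be the left side minus the right side, and put $y=u+b\sigma$. Expansion gives
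$$G=G_0+(c-b)Q+P(\sigma-u)-P(c\sigma),$$
where
$$G_0=\frac{y^2}b+y(b\sigma-u)-4y+4\gamma b,\qquad Q=(1+b+c)\sigma^2-4\sigma+2\gamma ,$$
and $G_0=0$ if $b=0$. From $u\le\sigma$ we get $b\sigma-u\ge-\frac{1-b}{1+b}y$. For $b>0$, it follows that
$$G_0\ge\frac{1+b^2}{b(1+b)}y^2-4y+4\gamma b\ge4b\Big(\gamma-\frac{1+b}{1+b^2}\Big)\ge0,$$
because $\gamma$ is the maximum of the last fraction. Moreover, $Q\ge2\gamma-4/(1+b+c)$. Thus $Q>0$ if $b+c\ge2/3$. Direct substitution shows that $Q>0$ also if $\sigma\le2/3$.

Fix $c$ and $\sigma$, and let $s=\sqrt{2\gamma}$. For given $u$, the minimizing $b$ is $\min\{c,u/s\}$. Along $b=u/s$, the function $G$ is concave in $u$, since $V$ is concave. Only three cases remain.

**Case 1: $b=c$.** If $b\le2/3$, then $P(c\sigma)=0$. Otherwise $G_0\ge\frac83(\gamma-\frac{15}{13})>\frac19\ge P(c\sigma)$.

**Case 2: $u=b=0$.** Here $G=cQ+P(\sigma)-P(c\sigma)$, which is nonnegative if $c\ge2/3$ or $\sigma\le2/3$. Otherwise,
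$$G=c^2\sigma^2+(\sigma-\tfrac23)^2+c(\sigma^2-4\sigma+2\gamma)\ge c\big(3\sigma^2-\tfrac{16}3\sigma+2\gamma\big)\ge c\big(2\gamma-\tfrac{64}{27}\big)\ge0 .$$

**Case 3: $u=\sigma=sb$.** If $\sigma\le2/3$, then $Q>0$ and $P(c\sigma)=0$. Otherwise $1/3<b<2/3$, so $Q>0$, which settles $c\le2/3$. For $c>2/3$, we have $Q\ge2\gamma-2>1/3$, and
$$(c-b)Q\ge\tfrac13(c-\tfrac23)\ge P(c\sigma).\qquad∎$$

### A.3 Proof of Lemma 8

A *segment* consists of $J$ rotations through $n$ equal groups, one full round, and $n-1$ idle rounds. One period contains the segment under each of the $N!$ relabelings of the clients. Every rate is $1/n$, and $m=N!(J+1)$. Let $X(p)$ be the period matrix and $T$ the period length.

For $0<p<1$, we have $0\prec B\prec I$. A round lowers $e^{\top}Be$ by at least $|\operatorname{diag}(S^k)Be|^2$. The decrease is strict in a full round unless $e=0$. Hence $\varrho(p)<1$.

**Near $p=1$.** The matrix $X(1)$ is stochastic and has rank one. Starting from $e^0=\mathbf 1$, induction in (4.5) gives
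$$e_i^k=1-(1-p)\tau^{k_i}+O((1-p)^2).$$
At time $T$, all $\tau^{k_i}$ equal $\tau^T-1$. The simple leading eigenvalue is therefore $1-(1-p)(\tau^T-1)+O((1-p)^2)$. By the proof of Theorem 3,
$$\frac{\tau^T-1}m=\frac{2n}{n+1}+O(1/J).$$
Choosing $J$ large gives the bound near $1$.

**Near $p=0$.** Each segment matrix at $p=0$ is a projection onto $\mathbf 1^\perp$. Start a segment from $y\perp\mathbf 1$. Then $\operatorname{av}e_i^k=pw_k+O(p^2)$, where
$$w_0=0,\qquad w_{k+1}=(1-\operatorname{av}S_i^k)w_k-\operatorname{av}(S_i^ky_i).$$
The full round resets $w$ to zero. The segment therefore maps $y$ to $y-pCy+O(p^2)$, where $C$ preserves $\mathbf 1^\perp$ and
$$C=(J+1)I-\frac1N\sum_{j<k}\pi_{jk}S^k(S^j)^{\top},\qquad\pi_{jk}=\prod_{j<l<k}(1-\operatorname{av}S_i^l).$$

For two group rounds,
$$(S^j)^{\top}(I-\Pi)S^k=\frac Nn\Big(\mathbf 1_{\{n\mid k-j\}}-\frac1n\Big).$$
This quantity vanishes if either round is full or idle. Its partial sums over $k>j$ are nonpositive, and $\pi_{jk}$ is nonnegative and nonincreasing in $k$. Summation by parts shows that the trace of $C$ on $\mathbf 1^\perp$ is at least $(J+1)(N-1)$.

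The sum of $C$ over all relabelings commutes with every permutation. It therefore acts on $\mathbf 1^\perp$ as a scalar $m'\ge m$. First-order perturbation of the semisimple eigenvalue $1$ shows that $X(p)$ has $N-1$ eigenvalues $1-m'p+o(p)$. Its remaining eigenvalue tends to zero. ∎
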